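# Convergence in total variation of prediction rules for exchangeable sequences and their coarsenings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be the directing measure of an infinite exchangeable sequence $(X_n)$ in a Polish space. The total variation distance between $F$ and the conditional distribution of $X_{n+1}$ given the first $n$ terms converges almost surely, and we identify its limit. For a coarsened sequence $(f(X_n))$, with $f$ a Borel map, the limit is at most the mass of the part of $F$ which has no atoms and is singular to the law of $X_1$. This bound is attained almost surely by some $f$ which moves no point by more than a prescribed $\varepsilon$. So predictions converge in total variation for every $f$ if and only if $F$ is, as in species sampling, a discrete measure plus a measure with a density relative to a fixed distribution. We deduce that all Borel images of an analytic family of distributions can be estimated consistently in total variation if and only if the non-atomic parts of its members are dominated. For a single Borel family, by contrast, predictions may converge under every prior although no Borel estimator is consistent.

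*Keywords:* Exchangeable sequence; Prediction rule; Species sampling; Total variation; Lebesgue decomposition

## 1. Introduction

An infinite exchangeable sequence $(X_n)$ in a Polish space $S$ is conditionally i.i.d. given its directing random measure $F$. Its *prediction rule*

$$F_n:=\mathbb P(X_{n+1}\in\cdot\mid X_1,\dots,X_n),\qquad F_0=\nu:=\mathbb P(X_1\in\cdot),$$

satisfies $F_n(B)\to F(B)$ almost surely for each Borel set $B$. Convergence may fail in the total variation distance $\|P-Q\|:=\sup_B|P(B)-Q(B)|$, which controls the error for all events at once, including events chosen in the light of the data.

One case in which it holds is that of *species sampling sequences*. Here $\nu$ is diffuse and

$$F_n=\sum_{j=1}^{K_n}p_{j,n}\,\delta_{\tilde X_j}+q_n\,\nu, \tag{1}$$

where $\tilde X_1,\dots,\tilde X_{K_n}$ are the distinct values seen up to time $n$. Hansen and Pitman (2000) proved that exchangeability forces the weights in (1) to depend only on the pattern of ties. By results of Pitman (1996), $F_n$ then converges in total variation to

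$$F=\sum_j\tilde P_j\,\delta_{\tilde X_j}+\Big(1-\sum_j\tilde P_j\Big)\nu, \tag{2}$$

where $\tilde P_j=F\{\tilde X_j\}$.

Other cases have been treated since. Berti et al. (2013) showed, for a fixed $\sigma$-finite measure $\lambda$, that $F\ll\lambda$ almost surely if and only if $\|F_n-F\|\to0$ almost surely and the law of $(X_1,\dots,X_n)$ is dominated by $\lambda^n$ for every $n$. Convergence in total variation was proved for kernel based Dirichlet sequences by Berti et al. (2023), and for all exchangeable measure-valued Pólya urns by Sariev and Savov (2024). See Battiston and Cappello (2026) for related questions without exchangeability.

This paper finds the limit of $\|F_n-F\|$ for every exchangeable sequence. It then shows that form (2), with the multiple of $\nu$ replaced by a random density, is the only form for which convergence survives every coarsening of the observations.

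For finite measures $\mu$ and $\lambda$, let $\mu^{\rm c}$ be $\mu$ with its atoms removed, and let

$$s(\mu,\lambda):=\max\{\mu(B):\lambda(B)=0\}$$

be the mass of the part of $\mu$ singular to $\lambda$. An *estimator* is a sequence of random probability measures $T_n$, each a Borel function of the first $n$ observations.

**Theorem 1.** *Let $(X_n)$ be an infinite exchangeable sequence in a Polish space, and put $U:=s(F,\sum_{n\geqslant0}2^{-n}F_n)$. Then almost surely*

$$s(F,F_n)\downarrow U\qquad\text{and}\qquad\|F_n-F\|\to U. \tag{3}$$

*Moreover, every estimator satisfies, almost surely,*

$$\|T_n-F\|\geqslant s(F,T_n)\geqslant U\qquad\text{for all }n. \tag{4}$$

So no estimator has a smaller limiting error than the prediction rule. Also, convergence can be proved without computing $F_n$, by finding any $T_n$ with $s(F,T_n)\to0$.

Theorem 1 also tells when the posterior distribution is consistent in total variation. The posterior mean of the distance to $F$ lies between $\|F_n-F\|$ and $\|F_n-F\|+\mathbb E(\|F_n-F\|\mid X_1,\dots,X_n)$. The last term tends to $U$ (Blackwell and Dubins, 1962, Theorem 2). Thus, up to a null set, consistency holds exactly on $\{U=0\}$.

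The property $U=0$ can be fragile. If $\xi,V_1,V_2,\dots$ are independent uniform variables, then the pairs $(\xi,V_n)$ have $F_1=F$. Yet every exchangeable sequence in a Polish space is distributed as $(f(\xi,V_n))$ for some $f$.

For a Borel map $f$ from $S$ to a Polish space, call $(f(X_n))$ a *coarsening* of $(X_n)$. It is directed by the image $fF$ of $F$ under $f$. Write $F_n^f$ for its prediction rule, which is based on $f(X_1),\dots,f(X_n)$ alone, and put

$$U^f:=\lim_{n\to\infty}\|F_n^f-fF\|,\qquad W:=s(F^{\rm c},\nu). \tag{5}$$

So $W$ is the mass of the singular continuous part of $F$ in its Lebesgue decomposition relative to $\nu$. Fix a metric $d$ for $S$, and call a Borel map $f:S\to S$ an *$\varepsilon$-rounding* if $d(f(x),x)\leqslant\varepsilon$ for all $x$. Our principal result, proved in Section 3, is as follows.

**Theorem 2.** *Let $(X_n)$ be an infinite exchangeable sequence in a Polish space.*

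(i) *For every Borel map $f$, $U^f\leqslant W$ almost surely.*

(ii) *For every $\varepsilon>0$ there is an $\varepsilon$-rounding $f$ such that $U^f=W$ almost surely.*

The map in (ii) is non-random. It depends on the law of the sequence, and no continuity is claimed for it. If $W=1$, then by (4) every estimate of $fF$ from finitely many rounded observations is almost surely singular to $fF$, however quickly $F$ is learned from the original sequence.

**Corollary 3.** *For such a sequence, the following are equivalent:*

(a) *$\|F^f_n-fF\|\to0$ almost surely for every Borel map $f$;*

(b) *for some $\varepsilon>0$, this holds for every $\varepsilon$-rounding $f$;*

(c) *$\sup_f\mathbb E\|F_n^f-fF\|\to0$, where the supremum is over all Borel maps;*

(d) *there are a fixed probability measure $\lambda$ and a random function $g\geqslant0$ such that almost surely*

$$F=\sum_j\tilde P_j\,\delta_{\tilde X_j}+g\lambda. \tag{6}$$

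Suppose next that $f$ may also use i.i.d. uniform noise $V_n$, independent of $(X_n)$. The pairs $(X_n,V_n)$ have a diffuse directing measure, so Theorem 2 shows that the largest limiting error for sequences $(f(X_n,V_n))$ is $s(F,\nu)$. Each part of the Lebesgue decomposition of $F$ thus has a meaning for prediction. The absolutely continuous part is learned through any noise. The remaining atoms are learned through any deterministic map, but can be hidden by noise. The singular continuous part can be hidden by an arbitrarily fine rounding.

We turn to consequences which involve no prior distribution. Let $\mathscr C$ be a family of probability measures on $S$, and suppose the $X_n$ are i.i.d. with unknown law $P\in\mathscr C$. Devroye and Györfi (1990) showed that no estimator is consistent in total variation for all distributions on the line. Barron et al. (1992) constructed a consistent estimator when the measures $P^{\rm c}$, $P\in\mathscr C$, are dominated by a known measure. The next theorem gives a converse, and measures the effect of any departure from this condition. Put

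$$w(\mathscr C):=\inf_\lambda\ \sup_{P\in\mathscr C}s(P^{\rm c},\lambda), \tag{7}$$

where $\lambda$ ranges over probability measures. The infimum is attained, by mixing a minimizing sequence.

**Theorem 4.** *Let $\mathscr C$ be a non-empty analytic (for instance Borel) set of probability measures on a Polish space.*

(i) *For every Borel map $f$ there is an estimator based on $(f(X_n))$ such that $\limsup_n\|T_n-fP\|\leqslant w(\mathscr C)$ almost surely, for every $P\in\mathscr C$.*

(ii) *For every $\varepsilon>0$ there is an $\varepsilon$-rounding $f$ with the following property. For each estimator based on $(f(X_n))$ and each $a<w(\mathscr C)$, there is $P\in\mathscr C$ under which $\inf_n\|T_n-fP\|\geqslant a$ almost surely.*

*In particular, every Borel image of $\mathscr C$ has an estimator consistent in total variation if and only if $\{P^{\rm c}:P\in\mathscr C\}$ is dominated.*

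The proof shows that this condition is also equivalent to (a) of Corollary 3 holding under every prior on $\mathscr C$. So Bayesian and frequentist consistency agree when they are required of all coarsenings. They do not agree when they are required only of $\mathscr C$ itself.

**Theorem 5.** *There is a Borel set $\mathscr C$ of probability measures on $\mathbb N^{\mathbb N}$ such that*

(i) *under every prior on $\mathscr C$, $F_1=F$ almost surely;*

(ii) *for every estimator there is $P\in\mathscr C$ under which almost surely $\|T_n-P\|=1$ for all $n$.*

**Example.** *Species which are flats.* Suppose $F$ is a countable mixture of measures, each having a density relative to Lebesgue measure on some random affine subspace of $\mathbb R^m$. Let $T_n$ be the average of the standard Gaussian laws on the flats spanned by non-empty subsets of $\{X_1,\dots,X_n\}$. A flat of dimension $k$ is almost surely spanned by the first $k+1$ observations from the corresponding component. So $s(F,T_n)\to0$, and $\|F_n-F\|\to0$ for every prior of this kind. But if $F$ is diffuse and carried by a random line in the plane, and $\nu$ has a density, then $W=1$. A suitable rounding then destroys the convergence completely.

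**Example.** *Translates of Cantor measure.* Let $S=(\mathbb Z/3\mathbb Z)^{\mathbb N}$ and let $\theta$ be uniform on $S$. Given $\theta$, let $F$ be uniform on $\theta+\{0,1\}^{\mathbb N}$. Then $F_n$ is a product measure. Almost surely there are infinitely many coordinates at which $X_1,\dots,X_n$ all agree. At each of these, $F_n$ gives probability $1/4$ to the digit which $F$ excludes. So $U=1$ without any coarsening.

## 2. Proof of Theorem 1

Let $\mathscr S$ be the Borel $\sigma$-field of $S$, and let $\mathscr F_n$ be generated by $X_1,\dots,X_n$. Take $F$ to be $\mathscr F_\infty$-measurable. Diffuse parts, Lebesgue decompositions and densities can be chosen to depend measurably on the measures involved; see Dubins and Freedman (1964). For probability measures,

$$\|P-Q\|=1-(P\wedge Q)(S)\geqslant s(P,Q). \tag{8}$$

**Lemma 6.** *If $T$ is an $\mathscr F_n$-measurable random finite measure, then $s(F,T)\geqslant s(F,F_n)$ almost surely.*

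**Proof.** Let $D$ be the random set on which an $\mathscr F_n\otimes\mathscr S$-measurable version of $dF_n/d(F_n+T)$ vanishes. Then

$$\mathbb EF(D)=\mathbb P(X_{n+1}\in D)=\mathbb EF_n(D)=0.$$

If $F_n(B)=0$, then $T(B\setminus D)=0$. So on the event $F(D)=0$, every such $B$ has $F(B)=F(B\setminus D)\leqslant s(F,T)$. $\square$

Put $\Lambda_n:=\sum_{m\leqslant n}2^{-m}F_m$ and $\Lambda:=\sum_m2^{-m}F_m$. Since $F_n\ll\Lambda_n$, Lemma 6 gives $s(F,F_n)=s(F,\Lambda_n)$. This decreases to $s(F,\Lambda)=U$, because $d\Lambda_n/d\Lambda\uparrow1$ almost everywhere for $\Lambda$. That proves the first part of (3). Now (4) follows from (8) and Lemma 6.

It remains to show, for each $m$, that

$$\limsup_n\|F_n-F\|\leqslant s(F,F_m)\quad\text{almost surely}. \tag{9}$$

We use a martingale of densities, as Berti et al. (2013) do, but with a random dominating measure. Let $h(\omega,x)$ be the density of the absolutely continuous part of $F$ relative to $F_m$. Define a probability measure by $\mathbb Q(d\omega,dx):=\mathbb P(d\omega)F_m(\omega,dx)$. For $n\geqslant m$ let $h_n:=\mathbb E_{\mathbb Q}(h\mid\mathscr F_n\otimes\mathscr S)$. For $A\in\mathscr F_n$ and $B\in\mathscr S$,

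$$\mathbb E\Big(1_A\int_Bh_n\,dF_m\Big)=\mathbb E\Big(1_A\int_Bh\,dF_m\Big)\leqslant\mathbb E(1_AF(B))=\mathbb E(1_AF_n(B)).$$

Letting $B$ run through a countable generating algebra shows that $h_nF_m\leqslant F_n$ almost surely.

By martingale convergence, $h_n\to h$ almost everywhere for $\mathbb Q$. Hence by Fubini's theorem and dominated convergence, almost surely

$$(F_n\wedge F)(S)\geqslant\int(h_n\wedge h)\,dF_m\ \longrightarrow\ \int h\,dF_m=1-s(F,F_m).$$

By (8), this is (9). $\square$

## 3. Proofs of Theorem 2 and Corollary 3

Let $H$ be the part of $F^{\rm c}$ singular to $\nu$, so that $H(S)=W$. Then $F$ is the sum of $H$, a discrete measure, and a measure dominated by $\nu$.

To prove (i), apply (4) to $(f(X_n))$, with $T_n$ proportional to $f\nu+\sum_{i\leqslant n}\delta_{f(X_i)}$. This gives

$$U^f\leqslant s(fF,T_n)\leqslant W+\sum_{x\notin\{X_1,\dots,X_n\}}F\{x\}.$$

The last sum tends to $0$, since almost surely every atom of $F$ is eventually observed.

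For (ii), let $S_0$ be the countable set of atoms of $\nu$. If $\nu(S_0)=1$, then $W=0$ and the identity map will do. Otherwise, identify $S\setminus S_0$ with $[0,1]$ by a Borel isomorphism under which $\nu$ becomes a multiple of Lebesgue measure $\ell$ (Kechris, 1995, Theorem 17.41). Then $H$ is carried by $[0,1]$ and is singular to $\ell$.

Let $\mu_n$ be the law of $(X_1,\dots,X_n)$ restricted to the event that these values are distinct and all lie in $[0,1]$. The one-dimensional marginals of $\mu_n$ are at most $\ell$. Its two-dimensional marginals are at most $\mu_2$, which gives no mass to the diagonal. Also $\mathbb EH\leqslant\mu_1$.

**Lemma 7.** *There are a compact metric space $E$, a diffuse probability measure $\rho$ on $E$, and a Borel map $\psi:[0,1]\to E$ such that*

(i) *for every $n$, the image of $\mu_n$ under $(x_1,\dots,x_n)\mapsto(\psi(x_1),\dots,\psi(x_n))$ is dominated by $\rho^n$;*

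(ii) *$\psi H$ is almost surely singular to $\rho$.*

**Proof.** The $k$th coordinate of $\psi(x)$ will show a fine detail of $x$ with probability about $1/k$, and will otherwise be blank. Since $\sum1/k=\infty$, a typical point shows infinitely many details, and this gives (ii). Since $\sum1/k^2<\infty$, two distinct sample points show details at the same level only finitely often, and this gives (i).

*Construction.* For each $k\geqslant2$ we shall choose a real number $t_k>0$, one interval $I_k$ among the $k$ intervals $[j/k,(j+1)/k)$ of $[0,1)$, and an integer $N_k$. Divide $I_k$ into $N_k$ equal subintervals, and let $E_k:=\{*,1,\dots,N_k\}$. Let $\varphi_k(u)$ be the number of the subinterval containing $u$, with $\varphi_k(u)=*$ for $u\notin I_k$. Writing $\langle y\rangle$ for the fractional part of $y$, put

$$\psi_k(x):=\varphi_k(\langle t_kx\rangle),\qquad\rho_k:=\varphi_k\ell.$$

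Let $E:=\prod_kE_k$, $\psi:=(\psi_k)$ and $\rho:=\bigotimes_k\rho_k$. Each $\rho_k$ charges every point of $E_k$, and its largest atom is $\rho_k\{*\}=1-1/k$. So $\rho$ is diffuse.

Suppose that $\psi_l$ has been chosen for $l<k$. Let $\eta_{n,k}$ be the finite-valued function on $[0,1]^n$ given by

$$\eta_{n,k}:=(\psi_l(x_i):\ 2\leqslant l<k,\ 1\leqslant i\leqslant n).$$

Write $\mathscr L_n$ for law under $\mu_n$, and $|\sigma|$ for the total mass of the variation of a signed measure $\sigma$. We choose $t_k$ and $I_k$ so that

$$\big|\mathscr L_n(\eta_{n,k},\langle t_kx_i\rangle)-\mathscr L_n(\eta_{n,k})\otimes\ell\big|\leqslant2^{-k}\qquad(1\leqslant i\leqslant n\leqslant k), \tag{10}$$

$$\mu_2\{(x,y):\langle t_kx\rangle\in I_k,\ \langle t_ky\rangle\in I_k\}\leqslant3/k^2. \tag{11}$$

Condition (10) holds for all sufficiently large $t_k$. Indeed, on each of the finitely many level sets of $\eta_{n,k}$, the coordinate $x_i$ has some density $p$, which we extend by $0$ outside $[0,1]$. On that set $\langle tx_i\rangle$ has density

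$$u\mapsto t^{-1}\sum_{m\geqslant0}p\big((u+m)/t\big).$$

As $t\to\infty$ this converges in $L^1[0,1]$ to the constant $\int p$. For continuous $p$ this is convergence of Riemann sums. The general case follows because the operation is a contraction of $L^1$.

For (11), note that if $x\ne y$, the proportion of $t\in[T,2T]$ for which $t(x-y)$ is within $1/k$ of an integer tends to $2/k$ as $T\to\infty$. So there are arbitrarily large $t$ for which the pairs $(x,y)$ with this property have $\mu_2$-measure at most $3/k$. Every pair with $\langle tx\rangle$ and $\langle ty\rangle$ in the same interval $[j/k,(j+1)/k)$ has the property. Hence one of these $k$ intervals satisfies (11).

To choose $N_k$, define the random set

$$B_k:=\{e\in E_k\setminus\{*\}:\ H(\psi_k=e)>2^k\rho_k\{e\}\}.$$

Then $\rho_k(B_k)\leqslant2^{-k}$, and

$$H(\psi_k\notin B_k\cup\{*\})\leqslant\sum_{e\ne*}\min\big(H(\psi_k=e),\,2^k\rho_k\{e\}\big).$$

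Let $H_k$ be the image of $H$ under the piecewise affine map $x\mapsto\langle t_kx\rangle$. It is singular to $\ell$. So as $N_k\to\infty$ through powers of $2$, the last sum decreases to $(H_k\wedge2^k\ell)(I_k)=0$. We may therefore fix $N_k$ with

$$\mathbb EH(\psi_k\notin B_k\cup\{*\})\leqslant2^{-k}. \tag{12}$$

*Proof of* (i). Fix $n$, take $k\geqslant\max(n,2)$, and compare the measures

$$\alpha:=\mathscr L_n(\eta_{n,k},\psi_k(x_1),\dots,\psi_k(x_n)),\qquad\beta:=\mathscr L_n(\eta_{n,k})\otimes\rho_k^n$$

on points $(v,e_1,\dots,e_n)$. Let $C_i$ be the set where $e_i\ne*$, and let $O$ be the set where at least two of the $e_i$ differ from $*$. By (11),

$$\alpha(O)+\beta(O)\leqslant\binom n2\frac{3+1}{k^2}=:\delta.$$

By (10), the images of $\alpha$ and $\beta$ under the projection to $(v,e_i)$ differ by at most $2^{-k}$ in variation. The same is true after restriction to $C_i$, because $C_i$ is determined by $e_i$. This projection is one-to-one on $C_i\setminus O$. So the variation of $\alpha-\beta$ on $C_i\setminus O$ is at most $2^{-k}+\delta$, and its variation on $\bigcup_iC_i$ is at most $n2^{-k}+(n+1)\delta$.

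Outside $\bigcup_iC_i$, a point is determined by $v$. Since $\alpha$ and $\beta$ have the same $v$-marginal, the variation of $\alpha-\beta$ there is at most its variation on $\bigcup_iC_i$. Thus

$$|\alpha-\beta|\leqslant2n2^{-k}+4n^3/k^2. \tag{13}$$

Now consider the measures

$$M_k:=\mathscr L_n(\eta_{n,k})\otimes\bigotimes_{l\geqslant k}\rho_l^n$$

on $E^n$. Each is dominated by $\rho^n$, because the $\rho_l$ charge all points of the finite sets $E_l$. The quantity $|M_{k+1}-M_k|$ is bounded by (13), which is summable in $k$. So $M_k$ converges in variation to a measure dominated by $\rho^n$. This limit agrees on cylinder sets with the image of $\mu_n$, which proves (i).

*Proof of* (ii). By the second Borel–Cantelli lemma, $\rho$-almost every point of $E$ has infinitely many coordinates other than $*$. Using (i) with $n=1$, and $\mathbb EH\leqslant\mu_1$, it follows that almost surely the same is true of $\psi(x)$ for $H$-almost every $x$.

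By (12), almost surely $H$-almost every $x$ has $\psi_k(x)\in B_k\cup\{*\}$ for all large $k$. So $\psi H$ is almost surely carried by

$$\{y\in E:\ y_k\in B_k\text{ for infinitely many }k\}.$$

This set is $\rho$-null, because $\sum_k\rho_k(B_k)<\infty$. $\square$

**Proof of Theorem 2(ii).** Partition $S$ into countably many Borel sets $R_j$ of $d$-diameter at most $\varepsilon$, each either uncountable or a single point. Extend $\psi$ to be constant on $S_0$, and put $\Psi(x):=(j,\psi(x))$ for $x\in R_j$. Let $\rho':=\gamma\otimes\rho$, where $\gamma$ is a probability measure charging every index $j$. Then $\rho'$ is diffuse. As there are only countably many indices, both conclusions of Lemma 7 hold for $\Psi$ and $\rho'$.

The measure $\Psi H$ is almost surely diffuse. For $H$ is diffuse, so

$$\mathbb E(H\otimes H)\{\Psi(x)=\Psi(y)\}\leqslant\mu_2\{\Psi(x)=\Psi(y)\}=0,$$

by Lemma 7(i) with $n=2$.

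Put $Y_i:=\Psi(X_i)$, and let $A$ be the event that $X_{n+1}\in[0,1]\setminus\{X_1,\dots,X_n\}$. Split $A$ into countably many cases, according to which of $X_1,\dots,X_n$ lie in $S_0$, their values, and the pattern of ties among the others.

In a given case, let $i_1,\dots,i_r$ index the first appearances of the distinct values in $[0,1]$ among $X_1,\dots,X_n$. Then $(Y_1,\dots,Y_n)$ is a fixed function of $(Y_{i_1},\dots,Y_{i_r})$. By exchangeability, the law of $(X_{i_1},\dots,X_{i_r},X_{n+1})$ restricted to this case is at most $\mu_{r+1}$. Applying Lemma 7(i) and summing over cases, we find that the law of $((Y_1,\dots,Y_n),Y_{n+1})$ on $A$ is dominated by $\kappa\otimes\rho'$ for some probability measure $\kappa$. Consequently

$$\mathbb P(\{Y_{n+1}\in\cdot\}\cap A\mid Y_1,\dots,Y_n)\ll\rho'\quad\text{almost surely}.$$

Off $A$, the value $Y_{n+1}$ lies in the countable set $\Psi(S_0)\cup\{Y_1,\dots,Y_n\}$. So $F_n^\Psi$ is the sum of a discrete measure and a measure dominated by $\rho'$. The measure $\Psi H$ is diffuse and singular to $\rho'$, hence singular to $F_n^\Psi$. Since $\Psi H\leqslant\Psi F$, we obtain $s(\Psi F,F_n^\Psi)\geqslant W$ for all $n$. Theorem 1 and part (i) now give $U^\Psi=W$.

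Finally, for each uncountable $R_j$ choose a Borel injection $\iota_j:E\to R_j$, and put $f(x):=\iota_j(\psi(x))$ on $R_j$. Put $f(x):=x$ on the one-point sets $R_j$. Then $f$ is an $\varepsilon$-rounding. It is the composition of $\Psi$ with a Borel injection, so $U^f=U^\Psi=W$. $\square$

**Proof of Corollary 3.** By Theorem 1, (c) implies (a), and clearly (a) implies (b). By Theorem 2, (b) implies $W=0$, which gives (d) with $\lambda=\nu$.

To deduce (c) from (d), we use comparison sets in the manner of Yatracos (1985). Given finite measures $\lambda_1,\dots,\lambda_M$ and an integer $k$, let $e(P)$ be the least value of $|P-\lambda_j-D|$ over $j\leqslant M$ and signed measures $D$ carried by at most $k$ points. Fix $\delta>0$. By (6) and the separability of $L^1(\lambda)$, we can choose these data so that $\mathbb Ee(F)\leqslant\delta$.

The same bound holds for $fF$ and $f\lambda_1,\dots,f\lambda_M$, whatever the map $f$. So it suffices to prove that $\mathbb Ee(F)\leqslant\delta$ implies

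$$\mathbb E\|F_n-F\|\leqslant2(M^2+2k)\,n^{-1/2}+4\delta. \tag{14}$$

Let $A_{jl}$ be the positive set in a Hahn decomposition of $\lambda_j-\lambda_l$, and define the pseudometric

$$\Delta(P,Q):=\sum_{j,l}|P(A_{jl})-Q(A_{jl})|+2k\max_x|P\{x\}-Q\{x\}|.$$

A signed measure $(\lambda_j+D)-(\lambda_l+D')$ has a Hahn decomposition whose positive set differs from $A_{jl}$ by at most $2k$ points. Therefore

$$\|P-Q\|\leqslant\Delta(P,Q)+2e(P)+2e(Q). \tag{15}$$

Let $\hat P_n$ be the empirical distribution of $X_1,\dots,X_n$. Then $\mathbb E(\hat P_n(B)-F(B))^2\leqslant1/n$ for each $B$, and $\mathbb E\sum_x(\hat P_n\{x\}-F\{x\})^2\leqslant1/n$. Hence $\mathbb E\Delta(F,\hat P_n)\leqslant(M^2+2k)n^{-1/2}$.

Let $F'$ be a conditionally independent copy of $F$ given $\mathscr F_n$. Then $(F',\hat P_n)$ has the same law as $(F,\hat P_n)$, and $\mathbb E\|F_n-F\|\leqslant\mathbb E\|F'-F\|$ by convexity. So (14) follows from (15) and the triangle inequality for $\Delta$. $\square$

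## 4. Proof of Theorem 4

The upper bound uses a histogram, as in Barron et al. (1992), with a reference measure that may depend on the sample.

**Lemma 8.** *Let $(L_m)_{m\geqslant0}$ be an estimator, and put $\Lambda:=\sum_m2^{-m}L_m$. There is an estimator $(T_n)$ such that, under i.i.d. sampling from any $P$,*

$$\limsup_n\|T_n-P\|\leqslant s(P,\Lambda)\quad\text{almost surely}.$$

**Proof.** Choose successively finer Borel partitions $\mathscr A_n$ which generate $\mathscr S$, where $\mathscr A_n$ has at most $\sqrt n$ cells. Put $\Lambda_n:=\sum_{m\leqslant n}2^{-m}L_m$ and

$$T_n:=\sum_{A\in\mathscr A_n}\hat P_n(A)\,\Lambda_n(\cdot\mid A),$$

where $\Lambda_n(\cdot\mid A)$ is some fixed probability measure if $\Lambda_n(A)=0$. Define $T_n'$ in the same way with $P(A)$ in place of $\hat P_n(A)$. Hoeffding's inequality, applied to the at most $2^{\sqrt n}$ unions of cells, gives $\|T_n-T_n'\|\to0$ almost surely.

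Now fix the sample path, and let $A_n(x)$ be the cell of $\mathscr A_n$ containing $x$. Then $T_n'\geqslant h_n\Lambda$, where

$$h_n(x):=\frac{P(A_n(x))}{\Lambda(A_n(x))}\,\frac{d\Lambda_n}{d\Lambda}(x).$$

By the martingale differentiation theorem, $h_n$ converges $\Lambda$-almost everywhere to the density $h$ of the absolutely continuous part of $P$. So

$$\liminf_n\,(T_n'\wedge P)(S)\geqslant\int h\,d\Lambda=1-s(P,\Lambda).\qquad\square$$

In particular, a family $\mathscr C$ has a consistent estimator if and only if some estimator $(L_m)$ satisfies $P\ll\sum_m2^{-m}L_m$ almost surely for every $P\in\mathscr C$. Necessity follows from (8).

To obtain Theorem 4(i), let $\lambda$ attain the infimum in (7), and apply Lemma 8 to $(f(X_n))$ with $L_0=f\lambda$ and $L_m=\delta_{f(X_m)}$. Every atom of $P$ is eventually observed, so $s(fP,\Lambda)\leqslant s(P^{\rm c},\lambda)\leqslant w(\mathscr C)$.

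The lower bound requires a suitable prior. The construction is of the kind used for orthogonal measures by Burgess and Mauldin (1981).

**Lemma 9.** *If $\mathscr C$ is analytic and $0<a<w(\mathscr C)$, there is a random element $F$ of $\mathscr C$ such that, for every probability measure $\lambda$, $s(F^{\rm c},\lambda)\geqslant a$ almost surely.*

**Proof.** Give the finite measures on $S$ the weak topology. The set $\{(P,P^{\rm c}):P\in\mathscr C\}$ is analytic. So it is the image of a complete separable metric space $Z$ under a continuous map $z\mapsto(P_z,P_z^{\rm c})$.

Call a subset of $Z$ *small* if there is a finite measure $\lambda$ with $s(P_z^{\rm c},\lambda)\leqslant a$ for all $z$ in the subset. A countable union of small sets is small, and $Z$ is not small. The union of all small open sets is small, by separability. After deleting it, we may assume that no non-empty open subset of $Z$ is small.

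Let $V\subseteq Z$ be open and non-empty, and let $N\geqslant1$. Choose $z_1,\dots,z_N\in V$ in turn, so that the part of $P^{\rm c}_{z_j}$ singular to $\sum_{i<j}P^{\rm c}_{z_i}$ has mass greater than $a$. These parts are mutually singular. So they give mass greater than $a$ to disjoint compact sets, which we enlarge to disjoint open sets $O_1,\dots,O_N\subseteq S$.

The function $z\mapsto P_z^{\rm c}(O_j)$ is lower semicontinuous. It therefore exceeds $a$ on an open neighbourhood $V_j$ of $z_j$. We may take $V_j$ to have diameter at most $1/N$ and closure contained in $V$.

Start with $V=Z$. At step $m$, carry out this construction with $N=2^m$, choose $j$ uniformly at random, put $O^{(m)}:=O_j$, and replace $V$ by $V_j$. The sets $V$ shrink to a random point $\zeta$. Let $F:=P_\zeta$.

Then $F^{\rm c}(O^{(m)})>a$ for all $m$. For any probability measure $\lambda$, disjointness gives $\mathbb E\lambda(O^{(m)})\leqslant2^{-m}$. So $\limsup_mO^{(m)}$ is almost surely $\lambda$-null, and has $F^{\rm c}$-measure at least $a$. $\square$

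To prove Theorem 4(ii), we may suppose $w(\mathscr C)>0$. Mix the priors given by Lemma 9 for a sequence of values of $a$ increasing to $w(\mathscr C)$. Taking $\lambda$ to be the mean $\nu$ of this mixture shows that $\mathbb P(W\geqslant a)>0$ for each $a<w(\mathscr C)$.

Let $f$ be the rounding provided for this prior by Theorem 2. By (4), any estimator based on $(f(X_n))$ has $\inf_n\|T_n-fF\|\geqslant W$ almost surely. Since $W$ is a function of $F$, conditioning on $F$ gives the required $P\in\mathscr C$. $\square$

## 5. Proof of Theorem 5

The argument adapts the category method of Blackwell (1980), who showed that no Borel function of a sample path identifies all constant limits in probability. Each law in our family spells out its own parameter, apart from occasional misleading blocks.

Let $S=\mathbb N^{\mathbb N}$ and $r_k:=\lceil\log(k+2)\rceil$. A parameter is a sequence $\theta=(\theta_1,\theta_2,\dots)$. Here $\theta_k$ consists of a bit $b_k$ and a list $w_{k,1},\dots,w_{k,r_k}$ of finite words over $\mathbb N$, all of the same positive length. The parameter space $\Theta$ is a product of countable discrete sets. Number all finite segments $(\theta_1,\dots,\theta_k)$ by distinct elements of $\mathbb N$.

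Let $P_\theta$ be the law of a concatenation of independent blocks. For each $i\leqslant r_k$, block $k$ is chosen to be $w_{k,i}$ with probability $r_k^{-2}$. With the remaining probability $1-1/r_k$, it is the word of the same length all of whose letters equal the number of $(\theta_1,\dots,\theta_k)$.

For each $\theta$ and $l$, the $P_\theta$-probability that the $m$th letter numbers a segment beginning with $(\theta_1,\dots,\theta_l)$ tends to $1$ as $m\to\infty$. So the $P_\theta$ are mutually singular. The map $\theta\mapsto P_\theta$ is continuous and one-to-one, so its range $\mathscr C$ and its inverse are Borel (Kechris, 1995, Section 15).

By dominated convergence, the same probabilities tend to $1$ under any prior on $\Theta$. So $\theta$ is almost surely a function of $X_1$, which proves (i).

Now let $(T_n)$ be an estimator. A probability measure can fail to be singular to only countably many of the $P_\theta$. So the Borel set

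$$\{(x,\theta)\in S^n\times\Theta:\ \|T_n(x)-P_\theta\|<1\}$$

has a countable section at each $x$. By the Lusin–Novikov theorem (Kechris, 1995, Theorem 18.10), it is covered by the graphs of countably many Borel maps. After adding unused variables, we can include all these maps, for all $n$, in one sequence $h_j:S^j\to\Theta$. It suffices to find $\theta$ such that, under sampling from $P_\theta$,

$$h_j(X_1,\dots,X_j)\ne\theta\quad\text{for all }j,\text{ almost surely}. \tag{16}$$

Each $h_j$ has a continuous restriction to some set $G_j=\bigcap_kG_{j,k}$, where the $G_{j,k}$ are dense, open and decreasing in $k$ (Kechris, 1995, Theorem 8.38).

We choose the words recursively, without reference to the bits. Once the words of the first $k-1$ blocks are fixed, there are finitely many possible concatenations of these blocks, allowing for all values of $b_1,\dots,b_{k-1}$. Write $[u]$ for the set of sequences beginning with the word $u$. For each $j\leqslant r_k$ and each $j$-tuple $u_1,\dots,u_j$ of possible concatenations, we require that

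$$C:=[u_1w_{k,1}]\times\dots\times[u_jw_{k,j}]$$

be contained in $G_{j,k}$, and that the $k$th bit of $h_j$ be constant on $C\cap G_j$.

Any one requirement can be met by lengthening the current words, so as to shrink $C$ around a point of $C\cap G_j$. Lengthening preserves the requirements already met. So all of them can be met in finitely many steps, after which we pad the words to a common positive length.

Let the $b_k$ be independent fair bits. Generate the $X_i$ using choices of blocks which are independent of these bits. Fix $j$. For $r_k\geqslant j$, let $A_k$ be the event that $w_{k,i}$ is chosen as block $k$ of $X_i$ for every $i\leqslant j$. These events are independent, and $\sum_kr_k^{-2j}=\infty$. So almost surely infinitely many of them occur, and then $(X_1,\dots,X_j)\in G_j$.

Condition on the choices of blocks. Whenever $A_k$ occurs, the $k$th bit of $h_j(X_1,\dots,X_j)$ is determined by the first $k-1$ blocks of $X_1,\dots,X_j$, and hence by $b_1,\dots,b_{k-1}$. The probability that it equals $b_k$ for infinitely many prescribed values of $k$ without exception is $0$. Thus $h_j(X_1,\dots,X_j)\ne\theta$ almost surely. By Fubini's theorem, (16) holds for almost every sequence of bits. $\square$
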